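# The Pseudo-Polynomial Bound for a Two-Factory Production-Transportation Problem Is Tight for Linear Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno and Utsunomiya solved the concave production-transportation problem with two factories, $m-2$ warehouses and $n$ terminals by scanning a range of $C$ units of output, at about $mn$ operations per unit. The same scan gives a linear program with $O(Cmn)$ inequalities whose constraints do not depend on the shipping costs. We prove, without any complexity assumption, that this size is essentially optimal. Fix a rational $\alpha\in(0,1)$ and a real $\gamma\ge1$. For a production cost proportional to $y^\alpha$, with $m,n\le N$ and total demand at most $N^\gamma$, such a linear program needs $N^{2+\gamma-o(1)}$ inequalities in the worst case, even if a relative error of $N^{-2\gamma}$ is tolerated. For running time we prove a weaker, conditional statement: an algorithm with exponent of $C$ below one, polynomial in the input length, would give an exponential speed-up for satisfiability of nondeterministic branching programs.

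**Key words:** Global optimization, production-transportation problem, concave-cost flow, pseudo-polynomial algorithm, extended formulation, lower bound.

## 1. Introduction

Consider a company that serves $n$ terminals from two factories and $m-2$ warehouses. The stock of each warehouse is given, so a single number, the output $y$ of the first factory, determines the production plan. Shipping costs are linear and the production cost is concave in $y$. The company wants to minimize their sum.

Without warehouses the problem is strongly polynomial for any fixed number of factories [16]. With warehouses, Kuno and Utsunomiya [10] improved on a pseudo-polynomial method of Klinz and Tuy [9]. Their algorithm PDM solves one transportation problem and then at most $C$ shortest path problems with $O(mn)$ arcs, where $C$ is the length of the range of $y$. Their experiments use a square-root production cost. The polyhedral counterpart of PDM is a disjunction over the output levels [3], a linear program of size $O(Cmn)$.

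It is natural to ask whether the product $Cmn$ is needed. Zadeh's networks [18] force exponentially many augmentations, and Disser and Skutella [6] showed that these augmentations can implicitly solve NP-hard problems. Both results concern the path followed by an algorithm, and a method for our problem need not follow that path. Magnanti and Stratila [13] proved that approximating $\sqrt y$ within a factor $1+\varepsilon$ takes $\Omega(\varepsilon^{-1/2})$ linear pieces. This restricts only formulations built from such pieces. Lower bounds for arbitrary linear formulations are known for many combinatorial polytopes [4, 5, 8, 14], and Kwan, Sauermann and Zhao [11] found low-dimensional polytopes that need almost one inequality per vertex. We know of no such bound in the literature that matches the pseudo-polynomial bound for a flow problem with one concave cost.

In this paper we show that the whole product is needed by linear formulations whose constraints do not depend on the shipping costs. The result holds for power costs, including $\sqrt y$, when $m$ and $n$ have a common bound $N$ and the total demand is bounded by $N^\gamma$ for a fixed $\gamma\ge 1$. The main tool is a transportation network that switches the vertices of a dense digraph on and off as $y$ grows. It spends only a constant amount of flow per switch, and its shipping cost can be made to cancel the production cost almost exactly.

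Section 2 defines formulations and gives the upper bound. Section 3 constructs the network, and Section 4 proves the matching lower bound. In Section 5 we use the same network to relate the running time to a satisfiability problem. Section 6 lists what remains open.

## 2. Linear Formulations of the Problem

Let $a_1,a_2$ be the capacities of the factories, $a_3,\dots,a_m$ the supplies of the warehouses and $b_1,\dots,b_n$ the demands, all nonnegative integers. Put

$$B=\sum_j b_j,\qquad d=B-\sum_{i\ge3}a_i,\qquad \ell=\max\{0,d-a_2\},\qquad C=\min\{a_1,d\}-\ell .$$

We assume $C\ge1$; note that $C\le B$. The problem of [10] is

$$
(\mathrm{TP})\quad\left|\ \begin{array}{ll}
\text{minimize}& c\cdot x+g(y)\\
\text{subject to}&\sum_j x_{1j}=y,\quad \sum_j x_{2j}=d-y,\quad \sum_j x_{ij}=a_i\ \ (i\ge3),\\
&\sum_i x_{ij}=b_j\ \ (j=1,\dots,n),\quad x\ge0,\quad \ell\le y\le \ell+C .
\end{array}\right.
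$$

Throughout, $g(y)=\kappa y^\alpha$, where $\kappa>0$ and $\alpha\in(0,1)$ is a fixed rational. We denote the optimal value by $\mathrm{opt}(c)$.

Fix the supplies, the demands and $g$. An *$\varepsilon$-formulation* is a polyhedron $Q$ in the variables $x$, a scalar $z$ and any number of auxiliary variables, with two properties:

1. for every feasible $(x,y)$, the pair $(x,g(y))$ extends to a point of $Q$;
2. for every real matrix $c\ge0$, we have $c\cdot x+z\ge \mathrm{opt}(c)/(1+\varepsilon)$ on $Q$.

Its *size* is the number of its inequalities. Equations are free and coefficients are unrestricted. Minimizing $c\cdot x+z$ over a $0$-formulation gives $\mathrm{opt}(c)$ exactly. Scaling $c$ and $z$ shows that the least possible size does not depend on $\kappa$.

The following upper bound combines standard ideas from [3, 13].

**PROPOSITION 2.1.** *There is a $0$-formulation of size $O(Cmn)$. For $0<\varepsilon\le1$ there is an $\varepsilon$-formulation of size $O(\varepsilon^{-1/2}mn\log 2B)$.*

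*Proof.* Starting from $y_0=\ell$, let $y_{i+1}=\max\{y_i+1,\lfloor(1+\sqrt\varepsilon)y_i\rfloor\}$, truncated at $\ell+C$. This gives $C$ intervals if $\varepsilon=0$, and $O(\varepsilon^{-1/2}\log 2B)$ intervals otherwise.

On each interval the chord of $g$ is at most $g$. It is at least $g/(1+\varepsilon)$ at the integers: on a unit interval it is exact there, and on a longer one its error is at most $\varepsilon y_i^2|g''(y_i)|/8\le\varepsilon g(y_i)/32$.

For each interval, take the polytope of feasible solutions with $y$ in that interval and $z$ equal to the chord. It has $O(mn)$ inequalities, and $y$ is integral at its vertices. Describe the convex hull of these polytopes as in [3], and allow $z$ to increase. Both properties follow. □

## 3. Construction of Auxiliary Networks

A *network* is an acyclic digraph with a source $s$, a sink $t$, real arc costs, and capacities that are positive integers or infinite. Its *cost function* $f(y)$ is the least cost of a flow of value $y$. This function is convex, vanishes at $0$, and is affine between consecutive integers. Connecting networks in series adds their cost functions. Connecting them in parallel merges their affine pieces in order of slope.

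Potentials $\pi$ *support* a flow if every arc $(i,j)$ is saturated when $\pi(i)-\pi(j)$ exceeds its cost, and empty when $\pi(i)-\pi(j)$ is below its cost. A supported flow of value $y$ is optimal, and $\pi(s)-\pi(t)$ is a subgradient of $f$ at $y$.

### 3.1. A counter with two pins

Call a set of reals *binary* if it has the form

$$E=\Big\{e_0+\sum_{i\in J}e_i : J\subseteq\{1,\dots,j\}\Big\},\qquad e_i>e_1+\dots+e_{i-1}\quad(1\le i\le j).$$

For a positive integer $\lambda$ we define a *counter* $G(E,\lambda)$. Besides $s$ and $t$ it has two special nodes $p^+$ and $p^-$, its *pins*.

If $j=0$, it consists of the arcs $(s,p^+)$ and $(p^-,t)$, each of cost $e_0$ and capacity $\lambda$. If $j\ge1$, take the counter for the set $E'$ generated by $e_0,\dots,e_{j-1}$, with source $s'$ and sink $t'$. Add four arcs of capacity $U=2^{j-1}\lambda$:

- the *straight* arcs $(s,s')$ and $(t',t)$, of cost $0$;
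- the *cross* arcs $(s,t')$ and $(s',t)$, of cost $\bar e=2e_0+e_1+\dots+e_j$.

The counter has $O(j+1)$ arcs and total capacity at most $4\lambda|E|$. This recursion is the counting gadget of [6], which goes back to [18]. We need an additional property: the flow through the pins is insensitive to their potentials.

**LEMMA 3.1.** *Let $\tau\notin E$, and let $n_\tau$ be the number of elements of $E$ below $\tau$. There is a flow in $G(E,\lambda)$ in which $s$ sends and $t$ absorbs $\lambda n_\tau$ units, $p^+$ absorbs and $p^-$ sends $\lambda(n_\tau\bmod 2)$ units, and all other nodes are balanced. It is supported by potentials with $\pi(s)=\tau$ and $\pi(t)=-\tau$, in which $\pi(p^+)$ and $\pi(p^-)$ may be any numbers of absolute value at most $\operatorname{dist}(\tau,E)$.*

*Proof.* For $j=0$, saturate both arcs if $\tau>e_0$ and leave both empty otherwise.

Let $j\ge1$. The set $E$ is symmetric about $\bar e/2$, and $E'$ is its part below that point. If $\tau\le\bar e/2$, apply the induction hypothesis to $E'$ and $\tau$, and extend the flow along the straight arcs. These have potential difference $0$. The empty cross arcs have potential difference $2\tau\le\bar e$.

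If $\tau>\bar e/2$, apply the hypothesis to $\tau'=\bar e-\tau$, for which $\operatorname{dist}(\tau',E')\ge\operatorname{dist}(\tau,E)$. Saturate the straight arcs and put $U-\lambda n_{\tau'}$ units on each cross arc. The potential differences are $\tau-\tau'>0$ and $\tau+\tau'=\bar e$, respectively. The source sends $\lambda(2^j-n_{\tau'})=\lambda n_\tau$ units, and $n_\tau\equiv n_{\tau'}\pmod 2$. □

Identifying the pins gives a *closed counter*. Applying Lemma 3.1 for all $\tau$, with pin potential $0$, shows that its cost function has one piece of slope $2e$ and length $\lambda$ for each $e\in E$. Hence the flow in the lemma costs

$$2\lambda\sum_{e\in E,\ e<\tau}e, \tag{3.1}$$

whether or not the counter is closed.

For example, let $E=\{1,2,4,5\}$ and $\lambda=1$. The inner and outer cross arcs cost $3$ and $6$. Four successive augmentations in the closed counter cost $2,4,8,10$, and leave $1,0,1,0$ units passing through the pin.

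### 3.2. A partition of the output range

For an integer $r\ge1$, put

$$L_0=1,\qquad \lambda_i=\lceil L_i/r\rceil,\qquad d_i=L_i+\lambda_i,\qquad L_{i+1}=L_i+d_i,\qquad C=L_r .$$

Then $d_i>d_0+\dots+d_{i-1}$, the $\lambda_i$ are nondecreasing, and $\lambda_i\ge L_{i+1}/(3r)$. Since $L_{i+1}+1\le(2+1/r)(L_i+1)$, we also have $2^r\le C\le4\cdot2^r$.

A *block* of level $i$ is an interval of length $L_i$ with left end $\sum_{j=i}^{r-1}\beta_jd_j$, where $\beta_j\in\{0,1\}$. A block of level $i+1$ has three *children*: a block of level $i$, a *gap* of level $i$ and length $\lambda_i$, and another block of level $i$. Blocks of level $0$ are called *slots*. From left to right, the slots are numbered by the binary integers $\sum_j\beta_j2^j$.

Slots and gaps are called *cells*. They alternate and tile $[0,C]$. Let $Y$ be the set of their endpoints. A *family* consists of the slots, or the gaps of one level, on which some chosen bits $\beta_j$ have prescribed values. Its cells have equal length, and their midpoints form a binary set.

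### 3.3. Switching a digraph

A *switched digraph* on $h$ bits is a loopless digraph $H$ with a nonempty set of vertices called *probes*. Every other vertex is labeled with a subcube of $\{0,1\}^h$, that is, a set obtained by fixing some bits. For $\rho\in\{0,1\}^h$ and a probe $p$, let $H(\rho,p)$ be the subgraph induced by $p$ and the nonprobe vertices whose labels contain $\rho$.

We consider arc weights $w$ with $|w|\le1/4$. They are *safe* if, in every $H(\rho,p)$, all cycles have nonnegative weight and all simple paths have weight at least $-1/4$.

Let $H$ have $K$ vertices. By adding isolated vertices we may assume that $K$ is a power of two. Define $r$ by $2^r=2K\cdot2^h$, and use the partition of Section 3.2.

**LEMMA 3.2.** *There is a network in which only the costs depend on $w$, with the following properties. It has $O(Kr^2)$ nodes and capacitated arcs, and its finite capacities sum to at most $4C$.*

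*(a) For every cycle $\Gamma$ of any $H(\rho,p)$, there is a flow, independent of $w$, with value $y\in Y$ and cost $y^2+w(\Gamma)$.*

*(b) If $w$ is safe, the cost function equals $y^2$ on $Y$ and is affine on each cell.*

*Proof.* Write the number of a slot as $2K\rho+\omega$ with $0\le\omega<2K$. We call $\rho$ its *round*, identified with its $h$ bits, and $\omega$ its *phase*.

Give each vertex $p$ an opening phase and a later closing phase, using each phase once. The nonprobe vertices open first. Then each probe opens and immediately closes. Finally the nonprobe vertices close. Label the probes with the whole cube.

Let $E_p$ consist of the midpoints of the slots that have one of the two phases of $p$ and whose round lies in the label of $p$. This set is binary. Its generator $e_1$ is the distance between the two phases, and its other generators are the $d_j$ of the free bits of the round. Take a counter $G(E_p,1)$ with pins $p^+,p^-$.

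The complement of a subcube is a disjoint union of at most $h$ subcubes. Hence the cells not yet used split into $O(Kr)$ families. For each family take a closed counter on its midpoints, with $\lambda$ the length of its cells.

Connect all these counters in parallel. Add an uncapacitated arc $(p^+,p^-)$ of cost $0$ for each vertex $p$. Add an uncapacitated arc $(p^+,q^-)$ of cost $w(p,q)$ for each arc $(p,q)$ of $H$. The network is acyclic and has the stated size.

Let $\tau$ be $0$, $C$, or a point of a closed gap other than its midpoint. Apply Lemma 3.1 with this $\tau$ to every counter. The total flow $y$ is the total length of the cells with midpoint below $\tau$. Thus $y\in Y$, and $y=\tau$ if $\tau\in Y$. By (3.1) the counters together cost $y^2$.

Let $Z$ be the set of vertices whose pins carry a unit. These are the vertices that have opened but not closed in the current round and whose labels contain that round. So $Z$ always lies in some $H(\rho,p)$, and every $H(\rho,p)$ has vertex set $Z$ for some $\tau\in Y$.

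For (a), choose such a $\tau$. Route a unit along $(p^+,q^-)$ for each arc $(p,q)$ of $\Gamma$, and along $(p^+,p^-)$ for the other vertices of $Z$.

For (b), route a unit along $(p^+,p^-)$ for every $p\in Z$. Let $D(p)\in[-1/4,0]$ be the least weight of a simple path in $H[Z]$ ending at $p$, the empty path included. Set

$$\pi(p^+)=\pi(p^-)=-D(p)\quad(p\in Z),\qquad \pi(p^+)=-\tfrac12,\quad \pi(p^-)=\tfrac12\quad(p\notin Z).$$

Then $\pi(p^+)-\pi(q^-)\le w(p,q)$ for every arc of $H$. Inside $Z$ this is the shortest path inequality, and otherwise the left side is at most $-1/4$. The arcs $(p^+,p^-)$ also satisfy the support condition.

Every slot midpoint is at distance at least $1/2$ from $\tau$, so Lemma 3.1 allows these pin potentials. The flow is therefore optimal. Hence $f(y)=y^2$, and $2\tau$ is a subgradient at $y$. Letting $\tau$ approach the midpoint of a gap from both sides shows that $f$ is affine on that gap. It is affine on the slots because they have unit length. □

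### 3.4. Realizing a polynomial cost

The next network will cancel the higher Taylor terms of $g$. The gaps provide the room needed to keep its slopes in order.

**LEMMA 3.3.** *Fix an integer $D$. Let $R$ be a polynomial of degree at most $D$ with $R(0)=R'(0)=0$ and $|R''|\le\zeta$ on $[0,C]$, where $9\cdot2^Dr^2(r+1)^D\zeta\le1$. There is a network whose cost function equals $y^2+R(y)$ on $Y$ and is affine on each cell. It has $r^{O(1)}$ arcs, total capacity $Cr^{O(1)}$, and costs of absolute value $O(C)$.*

*Proof.* Write $R[I]$ for the slope of the chord of $R$ over an interval $I$. Fix a level $i$ and one of the three positions of a child. For a block $P$ of level $i+1$, consider

$$R[\text{child of }P]-R[P].$$

By the mean value theorem its absolute value is at most $\zeta L_{i+1}$. It is a polynomial of degree less than $D$ in the left end of $P$, and hence in the bits $\beta_{i+1},\dots,\beta_{r-1}$. Expand it into multilinear monomials. Each coefficient is an alternating sum of at most $2^D$ values, so it is at most $2^D\zeta L_{i+1}$ in absolute value.

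Let $\mu$ range over the triples consisting of a level $i$, a position, and a set $T$ of at most $D$ bits above $i$. Their number $S$ is at most $3r(r+1)^D$. Let $u_\mu$ be the corresponding coefficient. Let $X_\mu$ be the union of the children in that position of those blocks of level $i+1$ whose bits in $T$ are all $1$. Telescoping from $[0,C]$ down to a cell $I$ gives

$$R[I]=R\big[[0,C]\big]+\sum_\mu u_\mu\mathbf 1[I\subseteq X_\mu]. \tag{3.2}$$

For a cell $I=[y,y']$ define

$$\sigma_\mu(I)=\frac{y+y'+R\big[[0,C]\big]}{S}+u_\mu\mathbf 1[I\subseteq X_\mu].$$

We claim that $\sigma_\mu$ is nondecreasing from left to right. Between adjacent cells $I,I'$, the first term grows by $(|I|+|I'|)/S$. The indicator can change only at an endpoint of a child of a block of level $i+1$. At such a point one of $I,I'$ is a gap of level at least $i$, and so

$$\frac{|I|+|I'|}{S}\ge\frac{L_{i+1}}{3rS}\ge2^D\zeta L_{i+1}\ge|u_\mu| .$$

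This proves the claim.

Among the slots, or among the gaps of one level, the indicator depends only on $\beta_i$ and the bits in $T$. The cells thus split into at most $2^{D+1}(r+1)$ families on which it is constant. On each family the numbers $\sigma_\mu(I)/2$ form a binary set. Take the corresponding closed counters, with $\lambda=|I|$, in parallel. By the claim, the resulting cost function has slope $\sigma_\mu(I)$ on every cell $I$.

Finally connect these $S$ networks in series. By (3.2), the slope on $I=[y,y']$ is $y+y'+R[I]$, as required. The bounds on size, capacity and cost follow from those for counters. □

### 3.5. Embedding into the original problem

**PROPOSITION 3.4.** *Fix $\eta>0$. Let $H$ be a switched digraph with $K$ vertices on $h$ bits, and suppose that $A=2^hK$ is sufficiently large. There are supplies, demands, a coefficient $\kappa$ and a number $F_0$ with*

$$m+n\le K(\log A)^{O(1)},\qquad B=O(A^{1+\eta}),\qquad 0<F_0=O(B^2),$$

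*and for each $w$ with $|w|\le1/4$ a cost matrix $c(w)\ge0$, such that:*

*(a) for every cycle $\Gamma$ of any $H(\rho,p)$, there is a feasible solution of (TP), independent of $w$, with objective value $F_0+w(\Gamma)+O(1/A)$;*

*(b) if $w$ is safe, then $\mathrm{opt}(c(w))\ge F_0-O(1/A)$.*

*The implied constants depend only on $\alpha$ and $\eta$. For rational $w$, all data are rational and computable in time polynomial in $K$, $h$ and the length of $w$.*

*Proof.* Take $r$ and $C=\Theta(A)$ as in Section 3.3. Choose a power of two $\ell=\Theta(C^{1+\eta})$ such that $\ell^\alpha$ is an integer, and put $\kappa=4\ell^{2-\alpha}/(\alpha(1-\alpha))$. Then $g''(\ell)=-4$, and each derivative $g^{(i)}(\ell)$ is rational and $O(\ell^{2-i})$.

Fix $D$ with $\eta(D-1)\ge3$. Taylor's theorem gives, for $0\le y\le C$,

$$g(\ell+y)=g(\ell)+g'(\ell)y-2y^2-R(y)+O(1/C), \tag{3.3}$$

where $-R$ collects the terms of degrees $3$ to $D$. Indeed, the remainder is $O(C^2(C/\ell)^{D-1})$. Also $|R''|=O(C^{-\eta})$ on $[0,C]$, so Lemma 3.3 applies for large $A$.

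Connect in series the network of Lemma 3.2, the network of Lemma 3.3, and a last arc of capacity $C$ and cost $-g'(\ell)$. All costs are $O(\ell)$ in absolute value.

We convert this network into (TP) by the standard transformation used in [10, Section 5], with one modification. Each pin $p^-$ of a vertex of $H$ has a single outgoing arc, of capacity $1$. Delete $p^-$, and replace the two-arc paths through it by a *bundle* of arcs that have a common head and share that capacity. Every other arc is capacitated and forms a bundle by itself.

The remaining nodes become sources and the bundles become terminals. The demand of a bundle is its capacity. It may be served by any of its tails, at the cost of the corresponding arc, or by its head at cost $0$. Each node supplies the total capacity of the bundles entering it, plus $y$ at $s$ and minus $y$ at $t$. Shipments from heads represent unused capacity. Thus these transportation plans are exactly the flows of value $y$, at the same cost.

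Add a terminal of demand $\ell$, served by $s$ at cost $0$. Make $s$ and $t$ the factories, with capacities $\ell+C$ and $C$. Their outputs are $\ell+y$ and $C-y$, where $0\le y\le C$.

Add a common constant $c_0=O(\ell)$ to all these shipping costs to make them nonnegative. Give every other source-terminal pair a cost exceeding $m+n$ times the largest of them. For each $y$, optimal plans avoid the latter pairs. Otherwise, their difference from a plan avoiding those pairs would contain an improving cycle.

Put $F_0=g(\ell)+c_0B$. We have $B=\ell+Cr^{O(1)}=\Theta(\ell)$. The bundles keep the number of terminals at $O(Kr^2)+r^{O(1)}$, although $H$ may be dense. This gives the size bounds.

Statement (a) follows from Lemma 3.2(a), Lemma 3.3 and (3.3). For safe $w$, the least shipping cost is affine on each cell. Since $g$ is concave, the objective is minimized at some $y\in Y$, where it equals $F_0+O(1/C)$. This proves (b). Every step is explicit and takes polynomial time. □

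## 4. Lower Bound on the Size of Formulations

### 4.1. A matrix of large nonnegative rank

Let $V$ be a set of $\nu$ elements. For $\varphi=(\varphi_1,\dots,\varphi_k)$ with $\varphi_i:V\to\{0,1\}$, and for $v\in V^k$, put

$$\varphi(v)=(\varphi_1(v_1),\dots,\varphi_k(v_k)),\qquad W_\varphi(v)=\Big(\sum_i\varphi_i(v_i)-1\Big)^2 .$$

This is a submatrix of the unique disjointness matrix of [4, 8]. We need the exact exponent of its nonnegative rank, even after a perturbation. The proof combines the hyperplane separation method (see [14]) with the idea, used in [5], that a nonnegative factor can bias only a few coordinates.

**LEMMA 4.1.** *Fix $k\ge2$. Suppose $W_\varphi(v)\le M(\varphi,v)\le W_\varphi(v)+1/(2k)$ for all $\varphi,v$. Any representation of $M$ as a sum of nonnegative rank-one matrices has $\Omega_k(\nu^k)$ terms.*

*Proof.* Choose $\varphi$ and $v$ uniformly and independently. Let $\Psi:\{0,1\}^k\to\mathbb R$ equal $1$ at the origin, $-1$ at the unit vectors, and $0$ elsewhere. Then

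$$\mathbb E\,[\Psi(\varphi(v))M(\varphi,v)]\ge2^{-k-1},\qquad 0\le M\le k^2. \tag{4.1}$$

Consider a nonzero term $q(\varphi)u(v)$, scaled so that $\max q=1$. Then $0\le u\le k^2$. Put $\bar q=\mathbb Eq$ and $\xi=2^{-k-2}/k^2$. Call $v$ *bad* if

$$\mathbb E_\varphi[q(\varphi)\Psi(\varphi(v))]>\xi\bar q .$$

Suppose that $P\ge2$ bad tuples form a sunflower. This means that they agree on a proper subset $I$ of the positions and are pairwise different at every other position. Choose $i\notin I$. For the $j$th tuple, let $\psi_j$ be $1$ if its $\varphi$-values outside $I$ are all zero, $-1$ if only the one at position $i$ is nonzero, and $0$ otherwise. The $\psi_j$ are independent and have mean zero.

At the $j$th tuple, $\Psi$ is at most $\psi_j$ times the indicator that the $\varphi$-values on $I$ vanish. This indicator is common to all $P$ tuples. Writing $\Sigma=\sum_j\psi_j$, we obtain

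$$P\xi\bar q<\mathbb E[q|\Sigma|]\le\bar q^{\,1-1/(2k)}\,(\mathbb E\Sigma^{2k})^{1/(2k)}\le\bar q^{\,1-1/(2k)}\,k\sqrt P .$$

The middle step is Hölder's inequality, with $q\le1$. For the last step, expand $\Sigma^{2k}$. Only products involving at most $k$ distinct indices can have nonzero mean, and there are at most $P^kk^{2k}$ of them. Hence $P<k^2\xi^{-2}\bar q^{-1/k}$.

By the Erdős–Rado lemma [7], more than $k!\,P^k$ distinct $k$-element sets contain a sunflower of $P+1$ sets. So at most $k!\,(k/\xi)^{2k}/\bar q$ tuples are bad. Each bad tuple has $\mathbb E_\varphi[q\Psi]\le\bar q$. Therefore

$$\mathbb E[\Psi\,q\,u]\le\xi\,\mathbb E[qu]+k^2\,k!\,(k/\xi)^{2k}\,\nu^{-k}.$$

Sum this over all terms. The first summands total $\xi\,\mathbb EM\le2^{-k-2}$. By (4.1), the second summands must total at least $2^{-k-2}$, which proves the lemma. □

### 4.2. The bound for the original problem

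**THEOREM 4.2.** *Fix a rational $\alpha\in(0,1)$ and reals $\gamma\ge1$ and $\theta>0$. For all sufficiently large $N$ there are supplies and demands with $m,n\le N$ and $B\le N^\gamma$ such that every $N^{-2\gamma}$-formulation for $g(y)=\kappa y^\alpha$ has size at least $N^{2+\gamma-\theta}$. In particular this holds for exact formulations.*

*Proof.* Choose a positive integer $k_1$ with $18/(k_1+6)<\theta$, and put

$$k_2=\lfloor(\gamma-1)(k_1+6)\rfloor+2,\qquad k=3k_1+k_2 .$$

Let $\nu$ be the largest power of two with $\nu^{k_1+6}\le N$, and let $V=\{0,1\}^{\log_2\nu}$. Write $v\in V^k$ as $(v^1,v^2,v^3,\rho)$, with $v^j\in V^{k_1}$ and $\rho\in V^{k_2}=\{0,1\}^h$.

*The digraph.* We encode tuples by cycles, in the spirit of the clique-to-cycle reductions of [12]. The digraph $H$ has three groups of layers. Group $j$ starts with a layer having one vertex for each value of $v^j$. It continues with one layer for each pair $i<i'$ of positions in $\rho$. That layer has a vertex for each value of $(v^j,\rho_i,\rho_{i'})$, labeled with the subcube on which $\rho$ has these two entries.

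Within a group, arcs join vertices of consecutive layers that carry the same $v^j$. Arcs also join every vertex in the last layer of a group to every vertex in the first layer of the next group, cyclically. The first layer of group 1 consists of the probes. The other two first layers are labeled with the whole cube.

A cycle of $H(\rho,v^1)$ contains the only probe present, so it goes round the layers exactly once. It is determined by $v^2$ and $v^3$. Thus each $v\in V^k$ gives a cycle $\Gamma_v$, and these are all the cycles of the graphs $H(\rho,p)$.

*The weights.* We have

$$W_\varphi(v)=1-\sum_i\varphi_i(v_i)+2\sum_{i<i'}\varphi_i(v_i)\varphi_{i'}(v_{i'}).$$

Any two entries of $v$ can be read from the ends of the arcs between some two consecutive layers. Assign each term above to one such pair of layers. Give each arc $\delta=1/(16k^2)$ times the sum of the terms assigned to its layers. The resulting weights satisfy $w_\varphi(\Gamma_v)=\delta W_\varphi(v)\ge0$.

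The absolute values of the coefficients of the terms sum to at most $2k^2$. A simple path of $H(\rho,p)$ visits the first layer at most once, so it crosses each pair of consecutive layers at most twice. Its weight is therefore at least $-4k^2\delta=-1/4$. Hence every $w_\varphi$ is safe.

*The instance.* We have $K=\Theta(\nu^{k_1+2})$ and $A=\Theta(\nu^{k_1+k_2+2})$. Apply Proposition 3.4 with $\eta=1/(k_1+k_2+2)$. Since $k_1+k_2+4\le\gamma(k_1+6)$, for large $N$ we get

$$m,n\le N,\qquad B=O(\nu^{k_1+k_2+3})=O(N^\gamma/\nu).$$

With $\varepsilon=N^{-2\gamma}$ it follows that $\varepsilon F_0=o(1)$. As noted in Section 2, we may assume that $\kappa$ is the coefficient supplied by the proposition.

*The formulation.* Let $Q$ be an $\varepsilon$-formulation of size $q$. By Proposition 3.4(b), for large $N$ the inequality

$$c(w_\varphi)\cdot x+z\ge F_0-\delta/(4k) \tag{4.2}$$

is valid on $Q$ for every $\varphi$. For each $v$, extend the solution that Proposition 3.4(a) gives for $\Gamma_v$ to a point of $Q$. This point does not depend on $\varphi$. Let $\delta M(\varphi,v)$ be its slack in (4.2). Then, uniformly in $\varphi$ and $v$,

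$$M(\varphi,v)=W_\varphi(v)+1/(4k)+o(1).$$

We now use Yannakakis's factorization argument [17]. By Farkas's lemma, the slack of (4.2) on $Q$ is a nonnegative constant plus a nonnegative combination of the slacks of the $q$ defining inequalities. So $M$ is a sum of at most $q+1$ nonnegative rank-one matrices, and Lemma 4.1 gives $q=\Omega(\nu^k)$.

Finally, $\nu=\Theta(N^{1/(k_1+6)})$ and $k\ge(2+\gamma)(k_1+6)-18$. Hence $q\ge N^{2+\gamma-\theta}$ for large $N$. □

Combining the theorem with Proposition 2.1 determines the exponent in terms of both demand and accuracy.

**COROLLARY 4.3.** *Fix $\alpha$ as above and $\gamma,\gamma'\ge1$. In the worst case over $m,n\le N$ and $B\le N^\gamma$, a smallest exact formulation has size $N^{2+\gamma+o(1)}$, and a smallest $N^{-2\gamma'}$-formulation has size $N^{2+\min\{\gamma,\gamma'\}+o(1)}$.* □

**REMARK.** The cost matrices in the proof are rational. Multiplying them and $\kappa$ by a common denominator shows that, for a suitable $\kappa$, the theorem also holds for formulations required to work only for integral shipping costs, as in [10].

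## 5. A Related Satisfiability Problem

Theorem 4.2 does not bound the running time of arbitrary algorithms. The usual hypotheses for such bounds are unavailable: recent preprints refute the minimum-weight clique hypothesis [2] and the exponential time hypothesis [15]. We assume neither, and give a reduction from a much more general problem.

A *nondeterministic branching program* is an acyclic digraph with a start node and an accepting node, in which some arcs are labeled with literals. It accepts an assignment if some path from start to acceptance uses only unlabeled arcs and true literals. Boolean formulas over $\wedge,\vee,\neg$, including CNFs with clauses of any width, have such programs of linear size.

**THEOREM 5.1.** *Fix a rational $\alpha\in(0,1)$ and $0<\theta<1$. Suppose that (TP), with integral data and $g(y)=\kappa y^\alpha$ for an integer $\kappa$ given in the input, can be solved in time $B^{1-\theta}$ times a polynomial in the input length. Then satisfiability of nondeterministic branching programs with $h$ variables and size $P\ge h$ can be decided in time $2^{(1-\theta/2)h}P^{O(1)}$. The same conclusion holds with $C^{1-\theta}$ in place of $B^{1-\theta}$.*

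*Proof.* Subdivide each labeled arc by a vertex, and label that vertex with the subcube on which the literal is true. Label the original nodes with the whole cube. Add one probe $p$, an arc of weight $-1/4$ from the accepting node to $p$, and an arc from $p$ to the start node. All other weights are $0$.

The graph $H(\rho,p)$ has a cycle exactly when $\rho$ is accepted, and every such cycle has weight $-1/4$. If no assignment is accepted, the weights are safe.

Apply Proposition 3.4 with $\eta=\theta/2$. The optimal value is at most $F_0-1/4+o(1)$ if the program is satisfiable, and at least $F_0-o(1)$ otherwise. Clear denominators, run the assumed algorithm, and evaluate its solution in the original scale to within $1/20$. This distinguishes the two cases for large $h$.

The instance has length $P^{O(1)}$, and $C\le B=O((2^hP)^{1+\eta})$. Since $(1-\theta)(1+\eta)\le1-\theta/2$, the time bound follows. □

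We know of no such algorithm for branching programs. The consequences that faster satisfiability algorithms for them would have in circuit complexity are discussed in [1].

## 6. Concluding Remarks

Problem (TP) is a capacitated flow problem with $mn+2$ arcs, one of which has a concave cost [10, Section 6]. Theorem 4.2 therefore applies to that class as well. In the range of parameters it covers, the product of the capacity of the concave arc and the number of arcs is the correct size of a linear formulation, up to a factor $N^{o(1)}$.

Three questions remain open. We have not determined the exponent when $m$ and $n$ are bounded by different powers of $N$, or when $C$ or $\varepsilon^{-1/2}$ is polynomially smaller than $N$. Our argument says nothing about semidefinite formulations, because the functions $W_\varphi$ are squares. Finally, for running time we have evidence only for the exponent of $C$; we make no claim that the factor $mn$ is necessary for general algorithms.
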